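\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{The trade-off between rounds and sample size in Gram-based screening of Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal screening, least squares projection and ridge partial correlation screening all score a predictor from its own column, the response and the Gram matrix $XX^\top$. Iterative versions also use the columns retained earlier. We determine the sample size that this whole class needs with $r$ rounds. The models are Gaussian, with bounded sparsity and noise, $\|\beta\|\le1$, and a design covariance of bounded scale and condition number at most $K$. The goal is to retain every predictor with $|\beta_j|\ge\theta$. Let $m$ be the least degree for which the Chebyshev polynomial $T_m\{(K+1)/(K-1)\}$ exceeds $1/\theta$, and let $k=\lceil m/r\rceil$. For fixed $K,\theta,r$ and a fixed sparsity bound of at least $m$, the necessary and sufficient sample size is of order $(p^{k-1}\log p)^{1/k}$. The lower bound allows arbitrary scores, $p^{1/2-\delta}$ predictors carried between rounds, and a final submodel of size $p^{1-\delta}$. Within these limits, exactly $m$ rounds are needed when $p\ge n^2$ and $\log p=o(n)$. For one-round methods we also find the exact order under a partial correlation condition.
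\end{abstract}

\section{Introduction}

When a regression has far more predictors than observations, the analysis usually starts with a fast screening step that discards most of them. A predictor lost at this step cannot be recovered, so the step should retain all important predictors with high probability. Sure independence screening (SIS) does so if their marginal correlations with the response are large enough \citep{fanlv}. This condition can fail in simple models with correlated predictors \citep{note}, and two remedies have been developed.

The first remedy is iteration. Iterative SIS \citep{fanlv,fsw}, forward regression \citep{fr} and Bayesian iterative screening \citep{bits} score the predictors again after adjusting for those already retained. The second remedy adjusts for all predictors at once through the $n\times n$ Gram matrix $XX^\top$. It underlies the high-dimensional ordinary least squares projection (HOLP) of \citet{holp}, studied further by \citet{wld}, and the ridge partial correlation (RPC) screening of \citet{rpc}. The aim of these methods is to remove the marginal correlation condition in a single round. This raises a basic question. How much iteration can the Gram matrix replace, and at what cost in observations?

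In this paper, we answer the question for every method that uses this information, whatever its formula. The answer depends on one integer $m$, which is determined by the condition number $K$ and the signal size $\theta$. For Gaussian models with fixed parameters, and under limits on the submodel sizes stated below, $r$ rounds require a sample size of order
\[
(p^{k-1}\log p)^{1/k},\qquad k=\lceil m/r\rceil,
\]
and this order suffices. For example, $K=10$ and $\theta=0.1$ give $m=5$ and the following sample sizes.
\begin{center}
\begin{tabular}{c|cccc}
\hline
rounds & $1$ & $2$ & $3$ or $4$ & $5$ or more\\ \hline
order of $n$ & $(p^4\log p)^{1/5}$ & $(p^2\log p)^{1/3}$ & $(p\log p)^{1/2}$ & $\log p$\\ \hline
\end{tabular}
\end{center}
We prove a similar lower bound for standardized variables whose partial correlations with the response are bounded away from zero, and show that it is attained for one round. It implies that no one-round method has the sure screening property over all well-conditioned sparse models once $p\ge n^{1+c}$, for any $c>0$. As a by-product, the consistency theorems stated for HOLP and RPC do not hold without further assumptions. Finally, when $p$ grows faster than every power of $n$, we give a model with $s$ active predictors, condition number $O(s^2)$ and all active partial correlations above $0.64$, in which $r$ rounds find at most $r$ active predictors.

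Several ingredients come from earlier work. \citet{kv} combined unbiased estimators of $\beta^\top\Sigma^l\beta$ with polynomial approximation to estimate the noise variance from $p^{1-1/k}$ observations, and the statistics in our upper bound are coordinatewise analogues of theirs. They, \citet{vg} and \citet{lu} also proved lower bounds for estimating functionals when $\Sigma$ is unknown. Those bounds apply to all estimators, but they use dense coefficient vectors and have no notion of rounds. Our models have a bounded number of active predictors and become easy after enough rounds. Tridiagonal worst cases and Chebyshev polynomials are classical in the study of iterative linear solvers \citep{ny,greenbaum} and of inverses of band matrices \citep{dms}, and \citet{jzz} screen along a correlation graph. The main new tools are an exact identity that compares an active column with an inactive copy of it in the presence of the Gram matrix (Lemma~\ref{lem:identity}), and an argument that extends the comparison through adaptive rounds (Lemmas~\ref{lem:mask} and~\ref{lem:speed}).

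Section~\ref{sec:screen} defines the class of methods and states the results. Section~\ref{sec:comp} describes a method that attains the bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplement.

\section{Gram-based screening}\label{sec:screen}

\subsection{Linear regression model}

We observe
\[
Y=X\beta+\varepsilon,
\]
where the $n\times p$ matrix $X$ has independent $N(0,\Sigma)$ rows and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. The columns of $X$ are $X_1,\dots,X_p$, and $(y,x)$ denotes one observation. Let $t=\{j:\beta_j\ne0\}$ and $t_\theta=\{j:|\beta_j|\ge\theta\}$. Let $\tilde\Sigma$ be the covariance matrix of $(y,x)$, with index $0$ for the response, and let $\Omega=\tilde\Sigma^{-1}$. The partial correlation of $y$ and $x_j$ given the other predictors is $\rho_j=-\Omega_{0j}/(\Omega_{00}\Omega_{jj})^{1/2}$.

\subsection{The class of screening methods}

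\begin{definition}\label{def:method}
An $r$-round Gram-based method consists of sizes $d_1,\dots,d_r\geq 1$ and measurable real functions $f_1,\dots,f_r$, all of which may depend on $n$ and $p$. It starts from $\gamma_0=\emptyset$. In round $i$, each $j\notin\gamma_{i-1}$ receives the score
\[
f_i(X_j,\;Y,\;X_{\gamma_{i-1}},\;XX^\top),
\]
and $\gamma_i$ is obtained by adding the $d_i$ predictors with the largest scores. The columns of $X_{\gamma_{i-1}}$ are listed in order of selection. Ties are broken by independent uniform labels attached to the predictors. The output is $\gamma_r$.
\end{definition}

Every marginal screening method that applies the same score to all predictors is a one-round method. So are HOLP and RPC. With $W=XX^\top+\lambda I$, their scores are, respectively,
\[
|X_j^\top W^{-1}Y|\qquad\text{and}\qquad
\frac{(X_j^\top W^{-1}Y)^2}{(X_j^\top W^{-1}Y)^2+(Y^\top W^{-1}Y)(1-X_j^\top W^{-1}X_j)}.
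\]
The definition also permits centering, removing principal components, any preconditioner computed from $XX^\top$, and choosing $\lambda$ by cross validation of the ridge fit. Each iteration of iterative SIS, and each step of forward regression or Bayesian iterative screening, is one round. A score may standardize the columns it receives. However, the Gram matrix is that of the matrix $X$ with independent rows, as in the theoretical analyses of \citet{holp} and \citet{rpc}.

\subsection{Screening consistency and its limits}

Limits are taken as $p\to\infty$, with $n$ depending on $p$, and $a\prec b$ means $a=o(b)$. We write $\alpha_{\min}(A)$ and $\cond(A)$ for the smallest eigenvalue and the condition number of $A$. Let $T_l$ be the Chebyshev polynomial of degree $l$. Given $K>1$ and $\theta\in(0,1]$, define $\phi>0$ by $\cosh\phi=(K+1)/(K-1)$, and put
\[
\theta_l=\frac1{T_l(\cosh\phi)}=\frac1{\cosh(l\phi)},\qquad
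m=\min\{l:\theta_l<\theta\},\qquad
n_k(p)=(p^{k-1}\log p)^{1/k}.
\]
For large $K$ and small $\theta$, the integer $m$ is close to $\frac12\sqrt K\log(2/\theta)$.

In Theorems~\ref{thm:main} and~\ref{thm:partial}, the numbers $K$, $\theta$, $r$, $s\ge m$ and $\delta\in(0,1/2)$ are fixed. We use two alternative assumptions on the model and one assumption on the method.
\begin{itemize}
\item[B1] $|t|\le s$, $\cond(\Sigma)\le K$, $1/K\le\alpha_{\min}(\Sigma)\le1$, $\|\beta\|\le1$ and $\sigma\le1$.
\item[B2] $|t|\le s$, $\tilde\Sigma$ is a correlation matrix, $\cond(\tilde\Sigma)\le K$, and $|\rho_j|\ge\theta$ for all $j\in t$.
\item[B3] $d_1+\dots+d_{r-1}\le p^{1/2-\delta}$ and $d_1+\dots+d_r\le p^{1-\delta}$.
\end{itemize}
The first part of B3 is void for $r=1$. For the customary submodels of size at most $n$, both parts hold for some $\delta$ whenever $p\ge n^{2+c}$ with $c>0$.

\begin{theorem}\label{thm:main}
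Let $k=\lceil m/r\rceil$.
\begin{enumerate}
\item[(a)] There are a constant $C$ and an $r$-round Gram-based method with $|\gamma_r|\le C$ such that, if $p\geq C$ and $n\ge Cn_k(p)$, then $P(t_\theta\subset\gamma_r)\ge1-C/p$ in every model satisfying {\normalfont B1}.
\item[(b)] If $n\prec n_k(p)$, there is a sequence of models satisfying {\normalfont B1} in which $P(t_\theta\subset\gamma_r)\to0$ for every $r$-round Gram-based method satisfying {\normalfont B3}.
\end{enumerate}
\end{theorem}

In particular, suppose that $p\ge n^2$ and $\log p\prec n$. Then $m$ rounds suffice, and the method in (a) does not use the Gram matrix at all. With fewer rounds we have $k\ge2$ and $n\prec n_k(p)$, so every method satisfying B3 fails. In this range, the Gram matrix does not save a single round in the worst case.

The next theorem treats standardized variables and measures the signal by the partial correlations that RPC is meant to capture.

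\begin{theorem}\label{thm:partial}
Let $\theta\le\theta_1$, so that $m\ge2$, and let $k=\lceil(m-1)/r\rceil$. Replace {\normalfont B1} by {\normalfont B2} and $t_\theta$ by $t$ in Theorem~\ref{thm:main}. Then part (b) holds for every $r$, and part (a) holds for $r=1$ and for $r\ge m-1$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $K>1$, $c>0$ and $r\ge1$, and let $p\ge n^{1+c}$. There is a sequence of Gaussian models with standardized $(y,x)$, $\cond(\tilde\Sigma)\le K$, and a fixed set of active predictors with fixed coefficients, in which $P(t\subset\gamma_r)\to0$ for every $r$-round Gram-based method satisfying {\normalfont B3}.
\end{corollary}

Take $r=1$ and $p=\lceil n^{1+c}\rceil$. These models satisfy the assumptions of Theorem~1 of \citet{rpc} and of Theorems~2 and~3 of \citet{holp}, with their exponents $\kappa,\nu,\tau$ equal to zero and any fixed ridge penalty. Those theorems assert that a submodel of size $O(n)$ contains $t$ with probability tending to one, so Corollary~\ref{cor} contradicts them. It also shows that no other choice of score would repair them. Informally, $XX^\top$ is close to $pI$ in these models. The matrix $X^\top(XX^\top)^{-1}X$ then has entries near $n\Sigma_{ij}/p$, and it is no more diagonally dominant than $\Sigma$.

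Our last theorem lets the sparsity, the condition number and the number of rounds grow.

\begin{theorem}\label{thm:grow}
Suppose that $\log n\prec\log p$ and $1\le r\le s\le n$, where $r$ and $s$ may depend on $p$, and fix $\delta\in(0,1)$. There is a sequence of Gaussian models with standardized $(y,x)$, $|t|=s$, $\cond(\tilde\Sigma)\le(2s+1)^2$, and $\min(|\beta_j|,|\rho_j|)>0.64$ for all $j\in t$, in which
\[
P(|t\cap\gamma_r|\le r)\to1
\]
for every $r$-round Gram-based method with $|\gamma_r|\le p^{1-\delta}$.
\end{theorem}

The proofs are given in Section~\ref{sec:proofs} of the supplement.

\section{Computation of an optimal method}\label{sec:comp}

Take $k$ disjoint folds of $n'=\lfloor n/k\rfloor$ rows, and let a superscript $(l)$ denote restriction to fold $l$. For a column $V\in\{Y,X_1,\dots,X_p\}$, define
\[
w_1(V)=X^{(1)\top}V^{(1)}/n',\qquad
w_l(V)=X^{(l)\top}X^{(l)}w_{l-1}(V)/n'\quad(2\le l\le k).
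\]
The folds are independent, so $\E w_l(Y)=\Sigma^l\beta$ and $\E w_l(X_i)=\Sigma^le_i$, where $e_i$ is the $i$th canonical basis vector. Round $i$ of the method has three steps.
\begin{enumerate}
\item Compute $w_1(V),\dots,w_k(V)$ for $V=Y$ and for each column $V$ of $X_{\gamma_{i-1}}$.
\item Give predictor $j$ the score $\max_{V}\max_{l\le k}|w_l(V)_j|$.
\item Add the $d_i=C_0(1+|\gamma_{i-1}|)$ highest-scoring new predictors. The integer $C_0$ depends only on $K,\theta,r,s$ and is chosen in Section~\ref{sec:proofs}.
\end{enumerate}
The matrices $G_{l,l-1}=X^{(l)}X^{(l-1)\top}$ are blocks of $XX^\top$, and
\[
w_l(V)_j=(n')^{-l}X_j^{(l)\top}G_{l,l-1}\cdots G_{2,1}V^{(1)}.
\]
Hence the method is Gram-based. It needs only a bounded number of matrix--vector products, so its cost is $O(np)$ for fixed $K,\theta,r,s$.

\section{Discussion}\label{sec:disc}

The results have a simple interpretation. An active predictor may be joined to the response only through a path of correlated predictors. With about $n_k(p)$ observations, the Gram matrix lets a method move $k$ steps along this path in one round, and it cannot move $k$ steps with substantially fewer. Under B1, an important predictor can be $m$ steps away.

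These are worst-case bounds for the methods of Definition~\ref{def:method}. They do not restrict algorithms that use the design in other ways, and they are compatible with the gains that HOLP and RPC show in designs with a few dominant factors. We have not determined whether the limit $p^{1/2-\delta}$ in B3 can be removed, or the exact order under B2 for $1<r<m-1$. Our proofs also do not cover Gram matrices formed after dividing each column by its sample norm.

\newpage
\begin{center}\textbf{\large Supplement}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar or vector $v$, let $\|v\|_{L^q}=(\E\|v\|^q)^{1/q}$. Constants $C$ may change from line to line and depend only on the fixed parameters.
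\item $d=d_1+\dots+d_{r-1}$ and $\bar d=d+d_r$.
\item A \emph{chain} of length $M$ is a triple $(\Sigma_0,b,\sigma)$. Here $\Sigma_0$ is a symmetric tridiagonal $M\times M$ matrix with eigenvalues in $[1-\theta_1,1+\theta_1]$, the vector $\Sigma_0b$ is a multiple of $e_1$, and $\sigma>0$. We put $J=I-\Sigma_0$. Since $(1+\theta_1)/(1-\theta_1)=K$, we have $\|J\|\le1$ and $\|\Sigma_0^{-1}\|\le K$.
\item In the corresponding \emph{chain model}, $X$ consists of independent parts. Predictors $1,\dots,M$ form a block $D$ with $N(0,\Sigma_0)$ rows. There are $L=\lfloor p/(2M)\rfloor-1$ \emph{decoy blocks} with the same law as $D$, the first of which is $D'$. The remaining columns, at least $p/2$ in number, are independent $N(0,I_n)$ vectors, called \emph{plain}. The response is $Y=Db+\varepsilon$. Thus $\cond(\Sigma)\le K$ and $1/K\le\alpha_{\min}(\Sigma)\le1$.
\end{itemize}

\section{Auxiliary lemmas}

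Lemmas~\ref{lem:chains}--\ref{lem:speed} give the lower bounds, and Lemmas~\ref{lem:links} and~\ref{lem:conc} give the upper bounds. Part (i) of the first lemma is the classical extremal example for Chebyshev iteration.

\begin{lemma}\label{lem:chains}
\begin{enumerate}
\item[(i)] For $M\ge2$, there is a chain with $\|b\|=\sigma=1$ and $|b_M|=\theta_{M-1}$.
\item[(ii)] For $M\ge1$, there is a chain whose model has standardized $(y,x)$, $\cond(\tilde\Sigma)\le K$ and $\sigma^{-2}\le K$, and satisfies $\theta_M\le|b_j|\le\sqrt2$ and $|\rho_j|\ge\theta_M$ for $1\le j\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q=M-1$ and $s_i=1-\theta_1\cos(i\pi/q)$ for $0\le i\le q$. Let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial for these nodes. Its sign is $(-1)^i$. The polynomial $T_q\{(1-x)/\theta_1\}$ equals $(-1)^i$ at $s_i$, so interpolation gives $\sum_i|\ell_i|=1/\theta_q$. Define unit vectors $v,v'$ by $v_i=(\theta_q|\ell_i|)^{1/2}$ and $v'_i=(-1)^iv_i$, and let $S=\mathrm{diag}(s_i)$. Then
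\[
v'^\top S^lv=\theta_q\sum_i\ell_is_i^l,
\]
which equals $\theta_q$ for $l=0$ and zero for $1\le l\le q$. Apply the Gram--Schmidt process to the linearly independent vectors $Sv,\dots,S^Mv$. In the resulting basis $S$ is tridiagonal, $Sv$ is a multiple of the first basis vector, and the last basis vector is $\pm v'$. Take $\Sigma_0$ and $b$ to be $S$ and $v$ in this basis.

(ii) Let $c_0=c_M=1/2$ and $c_i=1$ for $0<i<M$. Let the covariance matrix $S$ of $(y,x_1,\dots,x_M)$ be tridiagonal, with unit diagonal and $S_{i,i+1}=-\theta_1/(2\sqrt{c_ic_{i+1}})$. The matrix $(I-S)/\theta_1$ is similar to the transition matrix of the reflecting random walk on $\{0,\dots,M\}$. So the eigenvalues of $S$ and of its predictor block $\Sigma_0$ lie in $[1-\theta_1,1+\theta_1]$. Also $\Sigma_0b$ is the vector of covariances with $y$, which is a multiple of $e_1$, and $\sigma^{-2}=(S^{-1})_{00}\le K$.

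Since $\theta_1\cosh\phi=1$, the vector with entries $\sqrt{c_i}\cosh(i\phi)$ is orthogonal to every row of $S$ but the last. Its reversal is orthogonal to every row but the first. By the formula for the inverse of a tridiagonal matrix,
\[
(S^{-1})_{ij}\ \propto\ \sqrt{c_ic_j}\,\cosh(i\phi)\cosh\{(M-j)\phi\}\qquad(i\le j).
\]
Therefore
\[
|b_j|=\frac{\sqrt{2c_j}\,\cosh\{(M-j)\phi\}}{\cosh(M\phi)},\qquad
\rho_j^2=\frac{\cosh\{(M-j)\phi\}}{\cosh(M\phi)\cosh(j\phi)},
\]
and the stated bounds follow.
\end{proof}

The next lemma rotates an active column into its decoy while keeping the Gram matrix fixed. The resulting change in law is represented by a variable $\psi$ that contains $k-1$ independent centered Wishart factors.

\begin{lemma}\label{lem:identity}
In a chain model, let $k\ge2$, $h\ge0$ and $h+k\le j\le M$, and let $\Pi$ project onto the first $h$ coordinates of $\mathbb R^M$. Let $Z_0,\dots,Z_{k-1}$ be formed from disjoint sets of $N_0,\dots,N_{k-1}\geq 1$ plain columns. Define
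\begin{gather*}
U_\alpha=\cos\alpha\,De_j+\sin\alpha\,D'e_j,\qquad
G=DD^\top+D'D'^\top+\sum_lZ_lZ_l^\top,\\
\Xi_l=I-Z_lZ_l^\top/N_l,\qquad
A=\sigma^{-2}\varepsilon b^\top(I-\Pi)\Sigma_0-(D-\Xi_0DJ)\Sigma_0^{-1}\Pi J,\\
\psi=\tr\big(A^\top\Xi_1\cdots\Xi_{k-1}D'\Sigma_0^{-1}J^{k-1}\big),\qquad
O_\alpha=(Y,D\Pi,U_\alpha,G).
\end{gather*}
Then, for every bounded measurable $F$ and all $\alpha_1<\alpha_2$,
\begin{equation}\label{eq:identity}
\E F(O_{\alpha_2})-\E F(O_{\alpha_1})=-\int_{\alpha_1}^{\alpha_2}\E\{\psi F(O_\alpha)\}\,d\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Each side of \eqref{eq:identity} integrates $F$ against a finite signed measure. By uniqueness of Fourier and Laplace transforms, it suffices to prove $\partial_\alpha\E\mathcal W=-\E(\psi\mathcal W)$ for
\[
\mathcal W=\exp\Big\{\mathrm i\Big(\xi_0^\top Y+\sum_{l=1}^h\xi_l^\top De_l+\xi^\top U_\alpha\Big)-\tfrac12\tr(\Gamma G)\Big\},
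\]
where $\xi_0,\dots,\xi_h,\xi\in\mathbb R^n$ and $\Gamma$ is positive definite. Applying one orthogonal transformation of $\mathbb R^n$ to all columns and to $\varepsilon$ changes neither their law nor $\psi$. So we may take $\Gamma$ diagonal, and then $\mathcal W$ factorizes over rows.

Fix a row. Write $\omega$ for its entry of $\Gamma$, and $\xi_0,\dots,\xi_h,\xi$ for its entries of the vectors above. Put
\[
u=\frac{\omega}{1+\omega},\qquad Q=(I+\omega\Sigma_0)^{-1},\qquad R=\Sigma_0Q,\qquad v=\xi_0b+\sum_{l=1}^h\xi_le_l.
\]
Since $I+\omega\Sigma_0=(1+\omega)(I-uJ)$, we have
\begin{equation}\label{eq:Q}
Q=(1-u)I+uJQ,\qquad R=(1-u)(I-JQ).
\end{equation}
For $z\sim N(0,\Sigma_0)$, the weight $\exp(\mathrm ic^\top z-\omega\|z\|^2/2)$ has expectation $(\det Q)^{1/2}\exp(-c^\top Rc/2)$, and the normalized weighted mean of $z$ is $\mathrm iRc$. Here $c=v+\xi\cos\alpha\,e_j$ for the row of $D$, and $c=\xi\sin\alpha\,e_j$ for the row of $D'$. The terms in $\xi^2$ add up to a quantity free of $\alpha$, so
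\begin{equation}\label{eq:deriv}
\frac{\partial_\alpha\E\mathcal W}{\E\mathcal W}=\sin\alpha\sum_{\text{rows}}\xi\,v^\top Re_j.
\end{equation}

The weight $\mathcal W$ also factorizes over the independent objects $\varepsilon,D,D',Z_0,\dots,Z_{k-1}$, and $\psi$ is affine in each of $\varepsilon,D,D',\Xi_0,\dots,\Xi_{k-1}$. Hence $\E(\psi\mathcal W)/\E\mathcal W$ is found by replacing each of these by its weighted mean. The weighted mean of an entry of $\varepsilon$ is $\mathrm i\sigma^2\xi_0$. That of $\Xi_l$ is $I-(I+\Gamma)^{-1}$, which is diagonal with entries $u$. Using $R(I-uJ)\Sigma_0^{-1}=(1-u)I$ and $\Pi e_j=0$, we find that the row of $A$ has weighted mean $\mathrm ia^\top$, where
\[
a=\xi_0\Sigma_0(I-\Pi)b-(1-u)J\Pi v.
\]
Consequently
\begin{equation}\label{eq:psimean}
\frac{\E(\psi\mathcal W)}{\E\mathcal W}=-\sin\alpha\sum_{\text{rows}}\xi\,u^{k-1}a^\top J^{k-1}Qe_j.
\end{equation}
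Because $\Sigma_0b$ is a multiple of $e_1$ and $\Sigma_0$ is tridiagonal, $a$ is supported on the first $h+1$ coordinates. As $j\ge h+k$, this gives $a^\top J^le_j=0$ for $0\le l\le k-2$. Iterating the first identity in \eqref{eq:Q} then gives $u^{k-1}a^\top J^{k-1}Qe_j=a^\top Qe_j$. By the second identity and $(I-\Pi)v=\xi_0(I-\Pi)b$,
\[
a^\top Qe_j=v^\top(I-\Pi)Re_j+v^\top\Pi\{R-(1-u)I\}e_j=v^\top Re_j.
\]
So \eqref{eq:psimean} is the negative of \eqref{eq:deriv}.
\end{proof}

Given all variables except $D'$, the variable $\psi$ is centered normal, with
\begin{equation}\label{eq:sd}
\text{standard deviation at most }\sqrt K\,\|\Xi_{k-1}\cdots\Xi_1A\|_F.
\end{equation}

We now apply Lemma~\ref{lem:identity} to a Gram-based method. Fix $k\ge2$ and a round $i\le r$. Put $h=(i-1)(k-1)$, and let $h+k\le j\le M$. Define the event
\[
\mathcal B_{ij}=\big\{\gamma_{i-1}\cap\{h+1,\dots,M\}=\emptyset,\ \ j\in\gamma_i\big\}.
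\]
By induction on the round, if none of the events $\mathcal B_{ij}$ occurs, then
\begin{equation}\label{eq:speed}
\gamma_r\cap\{1,\dots,M\}\subset\{1,\dots,r(k-1)\}.
\end{equation}

For a set $H$ of plain columns, run the first $i-1$ rounds with the actual $Y$ and $XX^\top$, but forbid the selection of predictors $h+1,\dots,M$, of the columns of $D'$, and of the columns in $H$. Call the result $\gamma^H$. Score vectors by $f_i(\cdot,Y,X_{\gamma^H},XX^\top)$, and give an extra vector $z\in\mathbb R^n$ an independent tie-breaking label. Let $F_H(z)$ be the indicator that fewer than $d_i$ decoy columns outside $D'$ and $\gamma^H$ outrank $z$. Finally, put $g_H(\alpha)=\E F_H(U_\alpha)$.

\begin{lemma}\label{lem:mask}
We have
\[
P(\mathcal B_{ij})\le g_H(0)+d/L+2d|H|/p,\qquad g_H(\pi/2)\le\bar d/L.
\]
If $H$ consists of the columns of $Z_0,\dots,Z_{k-1}$, then $g_H$ is absolutely continuous and $g_H'(\alpha)=-\E\{\psi F_H(U_\alpha)\}$ almost everywhere.
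\end{lemma}

\begin{proof}
Forbidding columns that a run does not select leaves the run unchanged. The decoy blocks are exchangeable, and so are the plain columns. Hence $\gamma_{i-1}$ meets $D'$ or $H$ with probability at most $d/L+2d|H|/p$. Otherwise, on $\mathcal B_{ij}$, we have $\gamma^H=\gamma_{i-1}$ and $F_H(De_j)=1$. Here we use the label of predictor $j$ as the extra label, which is legitimate because it enters $F_H$ nowhere else. This proves the first bound.

For the second bound, consider the run that forbids only $h+1,\dots,M$ and $H$. All $L$ decoy blocks are exchangeable in this run. Mark a block if it is met in the first $i-1$ rounds. Also mark a block that is not met if, in round $i$, its $j$th column is outranked by fewer than $d_i$ unselected columns of other decoy blocks. There are at most $d$ blocks of the first kind. There are at most $d_i$ of the second, since the lowest of $d_i+1$ such columns would be outranked by the others. If $D'$ is unmarked, the run produces $\gamma^H$, and $F_H(D'e_j)=0$ when this column carries its own label. Thus $g_H(\pi/2)\le\bar d/L$, since the first $i$ sizes sum to at most $\bar d$.

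Lastly, condition on all labels and on all columns outside $D$, $D'$ and $H$. Then $XX^\top-G$ is fixed, so $F_H(U_\alpha)$ is a function of $O_\alpha$ and Lemma~\ref{lem:identity} applies.
\end{proof}

Lemma~\ref{lem:mask} needs $H$ to be small, while $\psi$ is small only when $H$ is large. The next proof resolves this conflict by averaging over many sets $H$ of size $k$.

\begin{lemma}\label{lem:speed}
Fix a chain, $r$ and $k\ge2$. If $n\prec n_k(p)$, then \eqref{eq:speed} holds with probability tending to one, uniformly over the $r$-round Gram-based methods satisfying {\normalfont B3}.
\end{lemma}

\begin{proof}
There are boundedly many events $\mathcal B_{ij}$, so fix one of them. Choose $k$ disjoint pools, indexed by $0,\dots,k-1$, of $N=\lfloor p/(2k)\rfloor$ plain columns each. Let $H$ contain one column from each pool. Let $\psi_H$ be the variable of Lemma~\ref{lem:identity} in which $Z_l$ is the single column of $H$ from pool $l$. By symmetry, $g=g_H$ does not depend on $H$. By Lemma~\ref{lem:mask}, it suffices to show that $g(0)\to0$. Put
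\[
\bar n=n+\log p,\qquad\Lambda^2=\bar n^k/N^{k-1}.
\]
Since $k\ge2$ and $n\prec n_k(p)$, we have $\bar n\prec N$ and $\Lambda^2\prec\log p$.

\emph{Step 1: inclusion and exclusion.} For a set $H'$ of at most $k$ plain columns, define
\[
\Delta_{H'}=\sum_{H''\subset H'}(-1)^{|H'\setminus H''|}F_{H''}.
\]
Then $F_H=\sum_{H'\subset H}\Delta_{H'}$ and $|\Delta_{H'}|\le2^k$. Call $H'$ \emph{reachable} if it can be ordered so that each element belongs to $\gamma^{H''}$ for some set $H''$ of earlier elements. The empty set is reachable.

We claim that $\Delta_{H'}\equiv0$ unless $H'$ is reachable. Let $H^*$ be a maximal reachable subset of $H'$, and suppose that $H^*\ne H'$. By maximality, for each $H''\subset H^*$, the set $\gamma^{H''}$ avoids $H'\setminus H^*$. Forbidding elements of $H'\setminus H^*$ in addition to $H''$ therefore changes neither $\gamma^{H''}$ nor $F_{H''}$. The alternating sum cancels, which proves the claim.

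Each run selects at most $d$ columns, so at most $(2^kd)^a$ sets of size $a\le k$ are reachable. By symmetry within the pools, a given set with one column from each of $a$ pools is reachable with probability at most $(2^kd/N)^a$.

\emph{Step 2: averaging.} Average the identity $-g'(\alpha)=\E\{\psi_HF_H(U_\alpha)\}$ over the $N^k$ choices of $H$. Since $\psi$ is affine in each $\Xi_l$, we obtain, for almost every $\alpha$,
\begin{equation}\label{eq:expand}
-g'(\alpha)=\sum_{I\subset\{0,\dots,k-1\}}\E\{\psi_I\,\Delta_{H_I}(U_\alpha)\}.
\end{equation}
Here $H_I$ is a fixed set with one column from each pool in $I$. In $\psi_I$, the matrix $Z_l$ is that column if $l\in I$, and is the whole pool if $l\notin I$.

\emph{Step 3: moments.} For a fixed unit vector $v$, the variable $\|\Xi_lv\|^2$ has the law of $(1-\chi/N_l)^2+\chi\chi'/N_l^2$, where $\chi\sim\chi^2_{N_l}$ and $\chi'\sim\chi^2_{n-1}$ are independent. Standard chi-square moment bounds give, for $q\ge2$,
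\[
\|\Xi_lv\|_{L^q}\le C\{(n+q)/N_l\}^{1/2}(1+q/N_l)^{1/2}.
\]
Each column of $A$ has the form $v_1+\Xi_0v_2$. The vectors $v_1,v_2$ are Gaussian and independent of all the $\Xi_l$, with $L^q$ norms at most $C(n+q)^{1/2}$. Use \eqref{eq:sd}, and apply the last display conditionally to one factor at a time. With $q=\log p$ and $q_0=2/\delta$, this gives, for large $p$,
\[
\|\psi_\emptyset\|_{L^q}\le C\sqrt q\,\Lambda,\qquad
\|\psi_I\|_{L^{q_0}}\le C\Lambda N^{|I|/2}.
\]

\emph{Step 4: a differential inequality.} Let $I\ne\emptyset$. By H\"older's inequality, Step 1 and $d\le p^{1/2-\delta}$, the corresponding term of \eqref{eq:expand} is at most
\[
C\Lambda\big\{N^{1/2}(2^kd/N)^{1-1/q_0}\big\}^{|I|}\le C\Lambda p^{-\delta/2}
\]
in absolute value. For $I=\emptyset$ we have $\Delta_\emptyset=F_\emptyset$. Moreover $F_\emptyset=F_H$ unless $\gamma^\emptyset$ meets $H$, so $\E F_\emptyset(U_\alpha)\le g(\alpha)+kd/N$. Put $\tilde g=g+p^{-\delta/2}$. Another application of H\"older's inequality yields
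\[
|\tilde g'|\le C\sqrt q\,\Lambda\,\tilde g^{\,1-1/q}.
\]
Lemma~\ref{lem:mask} and B3 give $\tilde g(\pi/2)\le2p^{-\delta/2}$ for large $p$. Integrating,
\[
\tilde g(0)^{1/q}\le\tilde g(\pi/2)^{1/q}+C\Lambda/\sqrt q\le e^{-\delta/2}+o(1).
\]
Hence $g(0)\le p^{-\delta/4}$ for large $p$.
\end{proof}

We turn to the upper bounds. Given $k$ and $\eta>0$, say that the response is \emph{linked} to $j$ if $\max_{1\le l\le k}|(\Sigma^l\beta)_j|\ge\eta$. Say that predictor $i$ is linked to $j$ if $\max_{1\le l\le k}|(\Sigma^l)_{ij}|\ge\eta$.

\begin{lemma}\label{lem:links}
In the setting of Theorem~\ref{thm:main}(a), there is $\eta>0$, depending only on $K,\theta,r,s$, such that every $j\in t_\theta$ is joined to the response by a path of at most $r$ links. The same holds for every $j\in t$ in the setting of Theorem~\ref{thm:partial} when $r=1$ or $r\ge m-1$.
\end{lemma}

\begin{proof}
Assume B1. Let $a=\alpha_{\min}(\Sigma)$ and $\ell(x)=\{(K+1)a-2x\}/\{(K-1)a\}$. Then $\|\ell(\Sigma)\|\le1$, $\ell(0)=\cosh\phi$, and the coefficients of $T_k\circ\ell$ are bounded. Let $B$ be the principal submatrix of $T_k\{\ell(\Sigma)\}$ indexed by $t$, so that $\|B\|\le1$. Since $\beta$ is supported on $t$,
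\[
B\beta_t=\cosh(k\phi)\beta_t+v,
\]
where $v$ is a linear combination of $(\Sigma\beta)_t,\dots,(\Sigma^k\beta)_t$ with bounded coefficients. Define a polynomial $P$ of degree $r-1$ by $T_r(x)-\cosh(rk\phi)=P(x)\{x-\cosh(k\phi)\}$. Then
\[
P(B)v=T_r(B)\beta_t-\cosh(rk\phi)\beta_t.
\]
As $\|T_r(B)\|\le1$ and $rk\ge m$, every $j\in t_\theta$ satisfies
\[
|\{P(B)v\}_j|\ge\theta/\theta_m-1>0.
\]
The quantity $\{P(B)v\}_j$ is a combination, with bounded coefficients, of at most $rs^{r-1}$ products $v_{i_1}B_{i_1i_2}\cdots B_{i_{q-1}i_q}$, where $q\le r$ and $i_q=j$. All factors are bounded. So in one of these products every factor is bounded away from zero. After consecutive repetitions are deleted, its indices form the required path, for a small enough $\eta$.

Now assume B2, and define $\ell$ using $a=\alpha_{\min}(\tilde\Sigma)\in[1/K,1]$. Write $T_m\{\ell(x)\}=1/\theta_m+xP(x)$, where $P$ has degree $m-1$. Then
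\[
P(\tilde\Sigma)=\Omega^{1/2}T_m\{\ell(\tilde\Sigma)\}\Omega^{1/2}-\Omega/\theta_m.
\]
The diagonal entries of $\Omega$ are at least one. By the Cauchy--Schwarz inequality, every $j\in t$ satisfies
\begin{equation}\label{eq:pc}
|P(\tilde\Sigma)_{0j}|\ge(|\rho_j|/\theta_m-1)(\Omega_{00}\Omega_{jj})^{1/2}\ge\theta/\theta_m-1>0.
\end{equation}
Splitting each walk at its last visit to the index $0$ gives $(\tilde\Sigma^l)_{0j}=\sum_{i=1}^l(\tilde\Sigma^{l-i})_{00}(\Sigma^i\beta)_j$. So \eqref{eq:pc} links the response to $j$ when $k=m-1$. This settles the case $r=1$.

If $r\ge m-1$, then $k=1$. Deleting the inactive predictors does not decrease $|\rho_j|$, because $\rho_j^2/(1-\rho_j^2)=\beta_j^2\var(x_j\mid x_i,\,i\ne j)/\sigma^2$. Hence \eqref{eq:pc} also holds for the principal submatrix of $\tilde\Sigma$ indexed by $\{0\}\cup t$. Expanding as before gives a walk from $0$ to $j$ with at most $m-1$ steps, along which all entries are bounded away from zero. The part after its last visit to $0$ gives the required path.
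\end{proof}

\begin{lemma}\label{lem:conc}
Assume {\normalfont B1} or {\normalfont B2}, and let $n'\ge\log p$. With probability at least $1-C/p$,
\[
|w_l(V)_j-\E w_l(V)_j|\le C\,(\log p/n)^{1/2}(1+p/n)^{(k-1)/2}
\]
for all $V\in\{Y,X_1,\dots,X_p\}$, $l\le k$ and $j\le p$.
\end{lemma}

\begin{proof}
Under either assumption, $\|\Sigma\|\le K$ and $\var(y)\le K+1$. Let $v$ be a centered scalar variable that is jointly Gaussian with $x$. Put $c=\mathrm{cov}(x,v)$, and let $\hat c$ be the average of $xv$ over $n'$ independent observations. For any fixed vector $z$, each of the following holds with probability at least $1-p^{-3}$:
\[
|z^\top(\hat c-c)|\le C\|z\|\{\var(v)\log p/n\}^{1/2},\qquad
\|\hat c\|\le C\{\var(v)(1+p/n)\}^{1/2}.
\]
The first is Bernstein's inequality for products of Gaussian variables. For the second, write $x=cv/\var(v)+x^\perp$, where $x^\perp$ is independent of $v$ and $\|c\|^2\le K\var(v)$. Then condition on the values of $v$ and use chi-square tail bounds.

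Apply these facts on fold 1 with $v$ the variable observed in $V$. On fold $i\ge2$, apply them with $v=x^\top w_{i-1}$, conditionally on the earlier folds. The second bound gives $\|w_i\|\le C(1+p/n)^{i/2}$ by induction. The first then controls each coordinate of each term in
\[
w_l-\E w_l=\Sigma^{l-1}(w_1-\E w_1)+\sum_{i=2}^l\Sigma^{l-i}(w_i-\Sigma w_{i-1}).
\]
A union bound over $O(p^2)$ events completes the proof.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

\begin{proof}[Proof of part (a) of Theorems~\ref{thm:main} and~\ref{thm:partial}]
Use the method of Section~\ref{sec:comp}, and take $\eta$ from Lemma~\ref{lem:links}. Since $n_k(p)\ge\log p$, the bound in Lemma~\ref{lem:conc} is at most $\eta/3$ when $n\ge Cn_k(p)$ with $C$ large. We work on the event of that lemma.

In round $i$, any predictor linked to the response or to a member of $\gamma_{i-1}$ has score at least $2\eta/3$. Conversely, a predictor $j$ with such a score has $|\E w_l(V)_j|\ge\eta/3$ for one of the $k(1+|\gamma_{i-1}|)$ pairs $(l,V)$ in use. The vectors $\E w_l(V)$ have bounded norm. So there are at most $C_0(1+|\gamma_{i-1}|)$ such predictors, for a constant $C_0$. With this $C_0$, round $i$ retains all of them. By induction, $\gamma_r$ contains every predictor within $r$ links of the response, and $|\gamma_r|\le(1+C_0)^r$. Lemma~\ref{lem:links} finishes the proof.
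\end{proof}

\begin{proof}[Proof of part (b) of Theorems~\ref{thm:main} and~\ref{thm:partial}]
First let $k\ge2$. For Theorem~\ref{thm:main}, use Lemma~\ref{lem:chains}(i) with $M=m$. The chain model satisfies B1, and $M\in t_\theta$ because $\theta_{m-1}\ge\theta$. For Theorem~\ref{thm:partial}, use Lemma~\ref{lem:chains}(ii) with $M=m-1$. The chain model satisfies B2, and $M\in t$. In both cases $k=\lceil M/r\rceil$, so $r(k-1)<M$. By Lemma~\ref{lem:speed}, $P(M\in\gamma_r)\to0$.

Now let $k=1$, so that $n\prec\log p$. Take $\Sigma=I$ and $t=\{1\}$. For B1 let $\beta_1=\sigma=1$, and for B2 let $\beta_1=\theta_1$ and $\sigma^2=1-\theta_1^2$. Compare this law with the one under which $X$ and $Y$ are independent with the same marginals. The Kullback--Leibler divergence is $(n/2)\log(1+\beta_1^2/\sigma^2)\le Cn$. Under independence, symmetry gives $P(1\in\gamma_r)\le p^{-\delta}$. By the data processing inequality, in the actual model
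\[
P(1\in\gamma_r)\le\frac{Cn+\log2}{\delta\log p}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Choose $k\ge2$ with $1-1/k>1/(1+c)$, so that $n\prec n_k(p)$. Apply Lemma~\ref{lem:speed} to the chain of Lemma~\ref{lem:chains}(ii) with $M=rk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Use Lemma~\ref{lem:chains}(ii) with $M=s$ and $\phi=1/s$. Then $K=\coth^2\{1/(2s)\}\le(2s+1)^2$ and $\theta_M=1/\cosh1>0.64$. Lemmas~\ref{lem:identity} and~\ref{lem:mask} are nonasymptotic, so they apply to this chain. Take $k=2$, and let $H$ consist of two pools of $N=\lfloor p^{\delta/2}\rfloor$ plain columns. For large $p$ we have $N\ge n+1$.

In this proof $C$ is an absolute constant. We have $\E\Xi_l^2=\{(n+1)/N\}I$, $\sigma^{-2}\le K$, $\|\Sigma_0\|\le2$ and $\|b\|^2\le2s$. It follows that $\E\|A\|_F^2\le CnsK$, and \eqref{eq:sd} gives $\E\psi^2\le Cn^2sK^2/N$. By Lemma~\ref{lem:mask},
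\[
P(\mathcal B_{ij})\le2\bar d/L+4\bar dN/p+CnK(s/N)^{1/2}.
\]
There are at most $s^2$ such events. Since $n$, $s$ and $K$ are all $p^{o(1)}$ and $\bar d\le p^{1-\delta}$, the probability of their union tends to zero. Outside this union, \eqref{eq:speed} with $k=2$ gives $t\cap\gamma_r\subset\{1,\dots,r\}$.
\end{proof}

\end{document}
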